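# Learning in Combinatorial Optimization: The Cost of Finding What to Explore

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent who repeatedly implements solutions to a combinatorial problem and observes the random costs of the elements used. Costs are independent, have densities, and lie in known ranges of length at most one. Modaresi, Sauré and Vielma showed that long-run exploration can be confined to a *critical set* of elements that certifies optimality. We determine how much of this saving survives over a finite horizon $N$.

Suppose that solutions have at most $s$ elements and that some critical set has at most $c$ elements outside an optimal solution. Put $M=\binom{s+c}{s}$. When $c$ is known, regret $\tilde O(\sqrt{s(s+c)N}+sM)$ is achievable, whatever the gaps and the size of the ground set. For $c\ge1$, every policy incurs $\Omega(\min\{N,M\})$ on some shortest path instance. For $c\ge s$ and $N\ge M$, the minimax regret is $M+\sqrt{cN}$ up to powers of $\ln N$.

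When $c$ is unknown and $\alpha<1$, regret $N^\alpha+M^\beta$ is attainable, up to factors polynomial in $s$, $c$ and $\ln N$, if and only if $\alpha\ge1/2$ and $\beta\ge\max\{1,1/\alpha-1/2\}$. The results are statistical: our policies need not run in polynomial time.

## 1 Introduction

**Motivation.** Known lower bounds on costs can make most of a combinatorial problem irrelevant to learning. In a road network, for example, measuring a few slow links may prove that no route through them is worthwhile, even if every other link is free of congestion. Modaresi, Sauré and Vielma (2014), henceforth MSV, built a theory of exploration on this observation. Their *Optimality Cover Problem* (OCP) selects a certificate of optimality together with the cheapest solutions that cover it. The leading term of their regret bound depends on this cover, which may be tiny compared with the ground set.

The agent, however, must first find the certificate. In MSV, the cost of doing so sits in an additive constant that depends on the size of the ground set and on the slack in the certificate. It is natural to ask whether a better policy could control the *entire* regret by the size of the certificate.

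**Main objectives and assumptions.** We work in the model of MSV and seek the best bounds that depend only on the horizon $N$, the solution size $s$, and the certificate size $c$. We impose no bound on the ground set and no lower bound on gaps or slack. Throughout,

$$M=M(s,c):=\binom{s+c}{s}.$$

**Main contributions.** Our results are as follows.

i) **The ground set can be removed from the regret.** At most $M$ solutions can be optimal with a certificate of size $c$, and they can be listed before any cost is observed. For known $c$, this yields regret $\tilde O(\sqrt{s(s+c)N}+sM)$. For matroid bases, $sM$ improves to $s(c+1)$.

ii) **The binomial term is unavoidable.** For $c\ge1$, every policy incurs regret at least $\min\{N,M\}/16$ on some shortest path instance whose positive gaps are all at least $1/2$. A term exponential in $s$ persists on a second family, where $c<s$ and OCP has value *zero*.

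iii) **Not knowing the certificate size has a price, whose exponent we determine.** Up to factors polynomial in $s$, $c$ and $\ln N$, retaining the rate $\sqrt N$ raises the additive term from $M$ to $M^{3/2}$. Retaining the additive term $M$ degrades the rate to $N^{2/3}$. We find the whole frontier between these two points.

**The remainder of the paper.** Section 2 discusses earlier work. Section 3 sets up the model and analyzes a simple policy. Sections 4 and 5 treat known and unknown certificate sizes, and Section 6 gives extensions. Proofs are in Appendix A.

## 2 Literature Review

**Combinatorial bandits.** With element-level feedback and ground set $A$, Kveton et al. (2015) prove regret $O(\sqrt{s|A|N\ln N})$. Combes et al. (2015) exploit independence, Merlis and Mannor (2019) exploit small variances, and Ye et al. (2025) remove the factor $\ln N$. These guarantees all grow with $|A|$. To our knowledge, no earlier gap-free bound replaces $|A|$ by the size of a critical set.

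**Asymptotic efficiency and its onset.** The optimal coefficient of $\ln N$ is given by the program of Graves and Lai (1997). The journal version of MSV and Cuvelier et al. (2021) study how to attain it in combinatorial settings. Lattimore and Munos (2014) show that structure can make regret bounded. Garivier et al. (2019) establish an initial phase of linear regret, and Wagenmaker and Foster (2023) study when asymptotic behavior sets in for general model classes. We quantify this initial cost in terms of the certificates of MSV.

**Adaptation.** Trade-offs between regret on simple and on complex instances appear in Lattimore (2015) and Hadiji (2019). Our adaptive policy abandons a model when it violates its own regret bound, an idea used for model selection by Pacchiano et al. (2020). In our setting, the known ranges supply the reference value for this test.

**Set-pair inequalities.** We use the skew form of the inequality of Bollobás (1965), due to Frankl (1982) and Kalai (1984). The resulting bound on replacement solutions is familiar from the theory of representative families (Fomin et al. 2016), and we claim no novelty for it. Our contribution is its connection with critical sets and the regret bounds that follow.

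## 3 Certificates vs. Ground Sets

### 3.1 Problem formulation

**Model primitives.** A *problem* consists of a finite set $A$, a nonempty family $\mathcal S$ of subsets of size at most $s$, where $s\ge1$, and ranges $[l_a,u_a]$ with $0<u_a-l_a\le1$. The agent knows the problem and the horizon $N$.

The costs $b_{a,n}\in[l_a,u_a]$ are independent across elements and periods. Their distribution $F$ is unknown, absolutely continuous, and the same in every period. In period $n$, the agent implements $S_n\in\mathcal S$ and observes $b_{a,n}$ for $a\in S_n$. Policies may be randomized.

For a vector $v$, write $v(S):=\sum_{a\in S}v_a$. Let $\theta_a$ be the mean cost of $a$. We call $b_{a,n}-l_a$ the *excess* of $a$. Its mean $\mu_a:=\theta_a-l_a$ is positive by absolute continuity. Put $z^*:=\min_S\theta(S)$ and $\Delta_S:=\theta(S)-z^*$. The regret of a policy $\pi$ is

$$R^\pi(F,N):=\mathbb E_F\sum_{n=1}^N\Delta_{S_n}.$$

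The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides powers of

$$\lambda:=\ln(4sN^3).$$

**Certificates.** Following Definition 4.1 of MSV, a set $C\subseteq A$ is *sufficient* if

$$l(S)+\mu(S\cap C)\ge z^*\qquad\text{for all }S\in\mathcal S. \tag{1}$$

It is *critical* if it is minimal with this property. Since $\mu>0$, a sufficient set contains every optimal solution.

**Definition 3.1.** The *certificate size* $c(F)$ is the minimum of $|C\setminus S^*|$ over sufficient sets $C$ and optimal solutions $S^*$.

### 3.2 Known results

OCP minimizes $\sum_{S\in\mathcal E}\Delta_S$ over families $\mathcal E\subseteq\mathcal S$ whose union is sufficient. We write $z^*_{OCP}$ for its value. Theorem 4.3 of MSV bounds the regret of their policy by

$$\Delta_{\max}\,G\,(\ln N)^{1+\varepsilon}+\text{an instance-dependent constant}, \tag{2}$$

where $\Delta_{\max}$ is the largest gap and $G$ is the size of a certain feasible family $\mathcal E$. In particular, $c(F)\le sG$, so upper bounds in terms of $s$ and $c$ are also bounds in terms of $s$ and $G$.

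Without noise, a small certificate is easy to exploit. As in Algorithm 2 of MSV, keep implementing the solution that is cheapest when untried elements are priced at $l_a$. Until every optimal solution is fully observed, the minimum price is below $z^*$. By (1), each such period reveals a new element of $C$, so at most $s+c(F)$ periods are needed. This suggests that the constant in (2) could be polynomial in $s$ and $c$. Section 4.3 shows that it cannot.

### 3.3 A first simple approach

Suppose that $a$ has been observed $t=T_n(a)$ times before period $n$, with average excess $\bar\mu$. Define

$$x_{a,n}:=\min\left\{x\in[0,1]:\ x+\sqrt{2x\lambda/t}+\lambda/t\ge\bar\mu\right\},$$

with $x_{a,n}:=0$ if $t=0$. This is a standard Bernstein lower confidence bound. Let $L_n(S):=\sum_{a\in S}(l_a+x_{a,n})$. For $\mathcal T\subseteq\mathcal S$, the *optimistic policy* $\pi(\mathcal T)$ implements a minimizer of $L_n$ over $\mathcal T$ in each period.

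**Proposition 3.2.** *Suppose that $\mathcal T$ contains an optimal solution and a minimizer of $l(\cdot)$ over $\mathcal S$. If $c(F)\le c$, then*

$$R^{\pi(\mathcal T)}(F,N)\le30\sqrt{s(s+c)\lambda N}+24\lambda^2\Big|\bigcup_{S\in\mathcal T}S\Big|+2s.$$

Only the certificate contributes to the coefficient of $\sqrt N$. Indeed, (1) gives $\mu(S\setminus C)\le\Delta_S$. The uncertified elements of a nearly optimal solution therefore have small mean excess, and hence small variance.

**Can one do better?** Taking $\mathcal T=\mathcal S$ leaves an additive term proportional to $|A|$. To remove it, we need a small family that is certain to contain the optimum.

## 4 Learning with a Known Certificate Size

### 4.1 Which solutions can be optimal?

Number the elements $1,\dots,|A|$. Order the solutions by $l(S)$, breaking ties first by $|S|$ and then by $\sum_{a\in S}2^a$. For $D\subseteq A$, let $S(D)$ be the first solution disjoint from $D$, when one exists. Define

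$$\mathcal S_c:=\{S(D):|D|\le c\},\qquad A_c:=\bigcup_{S\in\mathcal S_c}S.$$

These sets depend only on $\mathcal S$ and the lower bounds.

**Proposition 4.1.**

*(a) If $c(F)\le c$, then $\mathcal S_c$ contains an optimal solution.*

*(b) $|\mathcal S_c|\le M(s,c)$, and hence $|A_c|\le sM(s,c)$.*

*(c) If $\mathcal S$ is the family of bases of a matroid, then $|A_c|\le s(c+1)$.*

### 4.2 An improved policy

Since $S(\emptyset)$ minimizes $l(\cdot)$, Propositions 3.2 and 4.1 give the following guarantee.

**Theorem 4.2.** *For every problem and every $F$ with $c(F)\le c$,*

$$R^{\pi(\mathcal S_c)}(F,N)\le30\sqrt{s(s+c)\lambda N}+24\lambda^2sM+2s.$$

*For matroid bases, $sM$ can be replaced by $s(c+1)$.*

### 4.3 A limit on achievable performance

The next example shows that a list of fewer than $M$ solutions would not suffice.

**Example 4.3.** Consider the tree whose nodes are the sequences $(y_1,\dots,y_k)$ of nonnegative integers with $0\le k\le s$ and sum at most $c$. Each nonempty sequence receives an arc from the sequence obtained by deleting its last entry. The root is the source, and all nodes of depth $s$ are merged into the sink. We call this series-parallel network $\mathcal N(s,c)$. It has $M$ paths, each ending in its own *terminal* arc.

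Fix a small $\eta>0$, and put $\rho:=s\eta(c+1)^s$. Give the arc entering $(y_1,\dots,y_k)$ a range of length one with lower bound $s\eta\,y_k(c+1)^{s-k}$. A path $y$ then has $l(y)=s\eta\operatorname{val}(y)$, where $\operatorname{val}(y)$ reads $y$ as a number in base $c+1$.

Let $D_y$ consist of the arcs entering $(y_1,\dots,y_{k-1},i)$, for $1\le k\le s$ and $i<y_k$. Then $|D_y|=\sum_ky_k\le c$, and:

$$\text{if }\mu=\eta\text{ on }y\text{ and }\mu\ge\rho\text{ on }D_y,\text{ then }y\text{ is optimal and }y\cup D_y\text{ is sufficient.} \tag{3}$$

To see this, note that $\theta(y)=s\eta(\operatorname{val}(y)+1)\le\rho$. A path of smaller value uses an arc of $D_y$. A path of larger value has lower bound at least $\theta(y)$.

In the second example, the optimal solutions will cover the certificate by themselves.

**Example 4.4.** Let $k\ge2$ and $P=\{1,\dots,2k\}$. Classify the $k$-subsets of $P$ by their sum modulo $2k$, and let $\mathcal L$ be a largest class, as in Graham and Sloane (1980). Then

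$$|\mathcal L|\ge\frac1{2k}\binom{2k}{k}\ge\frac{4^{k-1}}{k^2},$$

and $|J'\setminus J|\ge2$ for distinct $J,J'\in\mathcal L$.

Add an element $p_J$ for each $J\in\mathcal L$. The solutions are the sets $J\cup\{h,p_J\}$ with $h\in P\setminus J$, so $s=k+2$. All ranges are $[0,1]$.

Fix $J$, and suppose that $\mu=\eta$ on $J\cup\{p_J\}$ and $\mu=3\eta$ on $P\setminus J$. The $k$ solutions containing $p_J$ cost $(k+4)\eta$, and their union is $C=P\cup\{p_J\}$. Every other solution has $k+1$ elements in $P$, at least two of them outside $J$. It therefore has $\mu(S\cap C)\ge(k+5)\eta$. Thus $C$ is sufficient, $c(F)\le k-1$, and $z^*_{OCP}=0$.

**Theorem 4.5.**

*(a) Let $s,c\ge1$. There is a shortest path problem on $\mathcal N(s,c)$ with a finite family of distributions, each having $c(F)\le c$ and all positive gaps at least $1/2$, such that for every $N$ and every policy,*

$$\max_F R^\pi(F,N)\ge\tfrac1{16}\min\{N,M\}.$$

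*(b) Let $s\ge4$. There is a problem with ranges $[0,1]$ and a finite family of distributions, each having $c(F)\le s-3$, $z^*_{OCP}=0$ and all positive gaps at least $1/2$, such that for every $N$ and every policy,*

$$\max_F R^\pi(F,N)\ge\tfrac1{16}\min\{N,4^{s-3}/s^2\}.$$

In part (b), no change to the elements outside the optimal solutions can produce a better solution. The asymptotic theory therefore prescribes no costly exploration. Nevertheless, the additive constant in a bound such as (2) must be exponential in $s$, for any policy.

In both parts, the certificates rest on exponentially small differences between means. They are valid, but they cannot be detected in time to guide the search.

Let $R^*(s,c,N)$ be the supremum, over problems with solutions of size at most $s$, of $\inf_\pi\sup_{F:c(F)\le c}R^\pi(F,N)$.

**Corollary 4.6.** *For $c\ge s$ and $N\ge M$,*

$$\Omega\big(M+\sqrt{cN}\big)\le R^*(s,c,N)\le O\big(M\ln^3N+\sqrt{cN}\ln N\big).$$

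## 5 Learning with an Unknown Certificate Size

### 5.1 An adaptive policy

Although the optimal *solution* can be exponentially costly to find, the optimal *value* is cheap to estimate. Unrestricted optimism approaches it from below at a rate that does not depend on $|A|$. Our policy uses this estimate to decide whether its current list is long enough.

The policy takes an integer budget $Q$ with $\sqrt N\le Q\le N$. Define

$$w(j,t):=15\sqrt{s(s+j)\lambda t},\qquad\varepsilon_j:=w(j,Q)/Q,$$

$$V_j:=2w(j,N)+24\lambda^2sM(s,j)+s\sqrt{\lambda N}.$$

**Algorithm 1: Adaptive policy $\pi_Q$.** Confidence bounds use all past observations, and the policy stops after period $N$.

1. Run $\pi(\mathcal S)$ for $Q$ periods, and set $\underline z:=\max_{n\le Q}L_n(S_n)$.
2. Set $j:=j_0$, where $j_0$ is the largest integer with $M(s,j_0)\le Q$.
3. *(Stage $j$.)* Run $\pi(\mathcal S_j)$ until the sum of $b_n(S_n)-\underline z-\varepsilon_j$ over the periods of this stage exceeds $V_j$. Here $b_n(S_n)$ is the realized cost.
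4. Increase $j$ by one and return to Step 3.

**Theorem 5.1.** *For every problem and every $F$, with $c=c(F)$ and $M=M(s,c)$,*

$$R^{\pi_Q}(F,N)=O\left(\sqrt{s(s+c)\lambda N}+s\lambda^2Q+\mathbf 1\{M>Q\}\,(s+c)^2\lambda^2\Big(M+\frac N{\sqrt Q}\Big)\right).$$

*In particular, $Q=\lceil\sqrt N\rceil$ gives regret $\tilde O\big(\sqrt{s(s+c)N}+(s+c)^2M^{3/2}\big)$.*

### 5.2 A limit on adaptation

The term $N/\sqrt Q$ is the loss from settling on a list that misses the optimum by less than the accuracy of $\underline z$. Every policy is exposed to such a loss.

**Theorem 5.2.** *Let $s,c\ge2$ and $m:=M(s-1,c-1)$. For every $N$, there is a shortest path problem, with paths of at most $s$ arcs, on which every policy satisfies at least one of the following:*

- *$R^\pi(F,N)>m/8$ for some $F$ with $c(F)\le1$;*
- *$R^\pi(F,N)\ge N/(32\sqrt m)$ for some $F$ with $c(F)\le c$.*

To compare these bounds, let $0\le\alpha<1$ and $\beta\ge0$. Call $(\alpha,\beta)$ *attainable* if there is a constant $p$ such that, for every problem and horizon, a single policy satisfies

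$$R^\pi(F,N)\le(1+s+c+\ln N)^p\big(N^\alpha+M(s,c)^\beta\big) \tag{4}$$

for all $c$ and all $F$ with $c(F)\le c$. Call the pair *attainable with known $c$* if the policy may depend on $c$.

**Theorem 5.3.** *A pair $(\alpha,\beta)$ with $\alpha<1$ is attainable with known $c$ if and only if $\alpha\ge1/2$ and $\beta\ge1$. It is attainable if and only if*

$$\alpha\ge\frac12\qquad\text{and}\qquad\beta\ge\max\left\{1,\ \frac1\alpha-\frac12\right\}.$$

## 6 Final Remarks and Extensions

A small certificate makes the regret independent of the ground set. The price is an initial term of order $\binom{s+c}{s}$, which is necessary for shortest paths and avoidable for matroid bases.

**Other distributions.** The upper bounds do not use independence across elements, and they use absolute continuity only through $\mu>0$. Some such condition is needed. Consider many parallel arcs with range $[0,1]$, one of which always costs $0$ while the others cost $1$. Then $c(F)=0$, yet the agent must search for the free arc.

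**Total-cost feedback.** Section 7 of MSV considers an agent who observes only $b_n(S_n)$. Noise from one element can then mask the small variance of the others, and the binomial coefficient enters the leading term.

**Proposition 6.1.** *Let $s\ge2$, $c\ge1$ and $N\ge M$. If only total costs are observed, the analogue of $R^*(s,c,N)$ lies between*

$$\Omega\left(\sqrt{\frac{s}{s+c}\cdot\frac{MN}{\ln N}}\right)\qquad\text{and}\qquad O\big(s\sqrt{MN}\big).$$

**Remaining questions.** Theorem 5.3 ignores polynomial factors in $c$, so it does not give the exact price of adaptation for fixed $s$. We have also not optimized computation. Branching on the elements of $S(D)$ lists $\mathcal S_c$ by solving at most $\sum_{j\le c}s^j$ instances with forbidden elements, and this number can greatly exceed $M$.

## A Omitted Proofs

### A.1 Appendix for Section 3

Write $t_{a,n}:=\max\{1,T_n(a)\}$.

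**Lemma A.1.** *Under any policy, there is an event $\mathcal G$ of probability at least $1-1/N$ on which, for all $a$ and $n\le N$,*

$$0\le\mu_a-x_{a,n}\le\min\left\{5\sqrt{\lambda/t_{a,n}},\ \ x_{a,n}+12\lambda/t_{a,n}\right\}, \tag{A-1}$$

*and, for every interval $I$ of periods,*

$$\Big|\sum_{n\in I}\big(b_n(S_n)-\theta(S_n)\big)\Big|\le s\sqrt{\lambda N}. \tag{A-2}$$

*Proof.* The excess of $a$ lies in $[0,1]$, so its variance is at most $\mu_a$. Condition on the history at the moment $a$ is first selected. Its successive observations, extended by fictitious draws if necessary, are then i.i.d. By Bernstein's inequality, with conditional probability at least $1-2Ne^{-\lambda}$, the averages of its first $t$ excesses satisfy

$$|\bar\mu-\mu_a|\le\sqrt{2\mu_a\lambda/t}+\lambda/t\qquad\text{for all }1\le t\le N. \tag{A-3}$$

We have $\sum_a\mathbb P(a\text{ is ever selected})\le sN$. Hence (A-3) fails for some selected element with probability at most $2sN^2e^{-\lambda}=1/(2N)$.

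Assume (A-3), and suppose that $t=T_n(a)\ge1$. Then $\mu_a$ is feasible in the definition of $x=x_{a,n}$, so $x\le\mu_a$. That definition and (A-3) also give

$$\mu_a-x\le2\sqrt{2\mu_a\lambda/t}+2\lambda/t.$$

If $t\ge\lambda$, the right side is at most $5\sqrt{\lambda/t}$. If $t<\lambda$, then $\mu_a-x\le1\le5\sqrt{\lambda/t}$. By the arithmetic-geometric mean inequality, the right side is also at most $\mu_a/2+6\lambda/t$, which gives $\mu_a\le2x+12\lambda/t$. When $T_n(a)=0$, (A-1) holds because $\lambda\ge1$.

The terms in (A-2) are martingale differences with conditional ranges of length at most $s$. By the Azuma–Hoeffding inequality, (A-2) fails for some interval with probability at most $2N^2e^{-2\lambda}\le1/(2N)$. ∎

**Lemma A.2.** *Let $c(F)\le c$, and let $I$ be a nonempty set of periods. On $\mathcal G$:*

*(a) $\max_{n\in I}L_n(S_n)\ge z^*-w(c,|I|)/|I|$.*

*(b) If $L_n(S_n)\le z^*$ for all $n\in I$, then*

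$$\sum_{n\in I}\Delta_{S_n}\le2w(c,N)+24\lambda^2\Big|\bigcup_{n\in I}S_n\Big|.$$

*Proof.* Fix a sufficient set $C$ with $|C|\le s+c$, and put

$$W_n:=\sum_{a\in S_n\cap C}(\mu_a-x_{a,n}).$$

**Step 1 (Errors on the certificate).** Suppose that $a$ is selected in $k_a$ periods of $I$. The counts $T_n(a)$ in these periods are distinct nonnegative integers. Summing over these periods gives

$$\sum t_{a,n}^{-1/2}\le3\sqrt{k_a},\qquad\sum t_{a,n}^{-1}\le2+\ln N\le2\lambda. \tag{A-4}$$

Since $\sum_ak_a\le s|I|$, (A-1) and the Cauchy–Schwarz inequality yield

$$\sum_{n\in I}W_n\le15\sqrt\lambda\sum_{a\in C}\sqrt{k_a}\le w(c,|I|). \tag{A-5}$$

By (1) and the nonnegativity of $x_{a,n}$,

$$L_n(S_n)\ge z^*-W_n+\sum_{a\in S_n\setminus C}x_{a,n}\ge z^*-W_n. \tag{A-6}$$

Averaging over $I$ proves (a).

**Step 2 (Errors off the certificate).** If $L_n(S_n)\le z^*$, then (A-6) gives $\sum_{a\in S_n\setminus C}x_{a,n}\le W_n$. The second bound in (A-1) now implies

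$$\Delta_{S_n}\le\theta(S_n)-L_n(S_n)\le W_n+\sum_{a\in S_n\setminus C}\Big(x_{a,n}+\frac{12\lambda}{t_{a,n}}\Big)\le2W_n+\sum_{a\in S_n}\frac{12\lambda}{t_{a,n}}.$$

Sum over $I$, using (A-4) and (A-5). ∎

**Proof of Proposition 3.2.** Let $S_0\in\mathcal T$ minimize $l(\cdot)$ over $\mathcal S$. In every period, whether or not $\mathcal G$ holds,

$$\theta(S_n)\le L_n(S_n)+s\le L_n(S_0)+s\le l(S_0)+2s\le z^*+2s. \tag{A-7}$$

The complement of $\mathcal G$ therefore contributes at most $2s$ to the regret. On $\mathcal G$, an optimal $S^*\in\mathcal T$ gives $L_n(S_n)\le L_n(S^*)\le z^*$ in every period. Apply Lemma A.2(b). ∎

### A.2 Appendix for Section 4

We use the following result.

**Theorem A.3 (Frankl 1982, Kalai 1984).** *Let $(X_i,Y_i)$, $1\le i\le m$, be pairs of disjoint sets with $|X_i|\le s$ and $|Y_i|\le c$. If $X_i\cap Y_j\ne\emptyset$ whenever $i<j$, then $m\le\binom{s+c}{s}$.*

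**Proof of Proposition 4.1.**

(a) Choose a sufficient $C$ and an optimal $S^*$ such that $D=C\setminus S^*$ has at most $c$ elements. Since $S^*$ avoids $D$, the solution $T=S(D)$ exists and satisfies $l(T)\le l(S^*)$. Also $T\cap C\subseteq S^*$. By (1),

$$z^*\le l(T)+\mu(T\cap C)\le l(S^*)+\mu(S^*)=z^*.$$

Hence $l(T)=l(S^*)$ and, because $\mu>0$, also $S^*\subseteq T$. Ties are broken by cardinality, so $T=S^*$.

(b) List $\mathcal S_c$ in increasing order as $S(D_1),\dots,S(D_m)$, with $|D_i|\le c$. Each $S(D_i)$ avoids $D_i$. For $i<j$ it meets $D_j$, because $S(D_j)$ is the first solution that avoids $D_j$. Apply Theorem A.3.

(c) Order the elements by $l_a$, breaking ties by their numbers. Let $I_0$ be the greedy basis. For $j=1,\dots,c$, let $I_j$ be the greedy maximal independent subset of $A\setminus(I_0\cup\dots\cup I_{j-1})$. We show that $A_c\subseteq\bigcup_jI_j$.

Suppose that $|D|\le c$ and that $a\in S(D)$ lies in no $I_j$. For each $j$, the elements of $I_j$ that precede $a$ span $a$. One of them, say $a_j$, must therefore lie outside the span of $S(D)\setminus\{a\}$. Replacing $a$ by $a_j$ gives a basis that precedes $S(D)$, so $a_j\in D$. The $c+1$ elements $a_j$ are distinct, a contradiction. ∎

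**Distributions for the lower bounds.** Call an element *expensive* if its excess is uniform on $[1/2,1]$. For $\eta\le x\le1/4$, let $P_x$ be the mixture of the uniform laws on $[0,2\eta]$ and $[0,1]$ that gives weight $(x-\eta)/(1/2-\eta)$ to the latter. It is absolutely continuous, has mean $x$, and lies within total variation distance $4x$ of $P_\eta$.

**Lemma A.4.** *Suppose that every solution contains exactly one of $p_1,\dots,p_m$, where $m\ge2$. Let $\eta\le\rho\le1/(32sm)$. For each $i$, let $F_i$ be a distribution under which:*

- *all $p_j$ with $j\ne i$ are expensive;*
- *every other element has excess law $P_x$ for some $x\in[\eta,\rho]$;*
- *every solution that avoids $p_i$ has gap at least $1/2$.*

*Then every policy satisfies $\max_iR^\pi(F_i,N)\ge\min\{N,m\}/16$.*

*Proof.* Let $F_0$ make every $p_j$ expensive and give all other elements excess law $P_\eta$. Put $n=\min\{N,\lfloor m/2\rfloor\}$, so that $n\ge\min\{N,m\}/3$. At most $m/2$ of the $p_j$ are tried in the first $n$ periods. Hence some $p_i$ remains untried in those periods with $F_0$-probability at least $1/2$.

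Couple the runs under $F_0$ and $F_i$, using the same internal randomization. As long as the runs agree and $p_i$ is untried, each observation can be made to agree except with probability $4\rho$. There are at most $sn$ observations. Thus $p_i$ remains untried under $F_i$ with probability at least $1/2-4\rho sn\ge3/8$. The regret under $F_i$ is at least $3n/16$. ∎

**Proof of Theorem 4.5.**

(a) In Example 4.3, choose $\eta$ so that $\rho\le1/(32sM)$. For each path $y$, define $F_y$ as follows. All terminal arcs except that of $y$ are expensive. The non-terminal arcs of $D_y$ have excess law $P_\rho$, and all remaining arcs have excess law $P_\eta$.

By (3), $y$ is optimal and $c(F_y)\le c$. Every other path has gap at least $3/4-\rho\ge1/2$. Apply Lemma A.4 to the $M$ terminal arcs.

(b) In Example 4.4, take $k=s-2$ and $m=|\mathcal L|$. Then $m\ge2$ and $m\ge4^{s-3}/s^2$. Set $\rho=3\eta=1/(32sm)$. Under $F_J$, use $P_\eta$ on $J\cup\{p_J\}$ and $P_{3\eta}$ on $P\setminus J$, and make all other elements expensive.

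The example shows that $c(F_J)\le s-3$ and $z^*_{OCP}=0$. Solutions containing $p_J$ are optimal, and all others have gap at least $3/4-(k+4)\eta\ge1/2$. Apply Lemma A.4. ∎

**Proof of Corollary 4.6.** Since $2^s\le M\le N$, we have $s\le\log_2N$ and $\lambda=O(\ln N)$. The upper bound follows from Theorem 4.2, and Theorem 4.5(a) gives $R^*=\Omega(M)$.

For the remaining term, take $c+1$ parallel arcs with range $[0,1]$, so that $c(F)\le c$ for every $F$. With $K\ge2$ Bernoulli arms and $N\ge K$, the minimax regret is $\Omega(\sqrt{KN})$ (Auer et al. 2002, proof of Theorem 5.1). Replace each Bernoulli cost $X$ by $(X+U)/2$, where $U$ is independent and uniform on $[0,1]$. This makes the costs absolutely continuous, adds no information, and halves the gaps. Hence $R^*=\Omega(\sqrt{cN})$. ∎

### A.3 Appendix for Section 5

**Proof of Theorem 5.1.** Inequality (A-7) needs only that the family in use contains $S(\emptyset)$, so it holds in every period. The first $Q$ periods and the complement of $\mathcal G$ thus contribute at most $2sQ+2s$. From now on, assume $\mathcal G$.

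**Step 1 (The value estimate).** In the first $Q$ periods, $L_n(S_n)\le z^*$. Together with Lemma A.2(a), this gives

$$z^*-\varepsilon_c\le\underline z\le z^*. \tag{A-8}$$

**Step 2 (A stage with $j\ge c$ is never abandoned).** In such a stage, $\mathcal S_j$ contains an optimal solution, so $L_n(S_n)\le z^*$. For any initial segment $I$ of the stage, Lemma A.2(b) gives

$$\sum_{n\in I}\Delta_{S_n}\le2w(c,N)+24\lambda^2sM(s,j). \tag{A-9}$$

By (A-8), $\underline z+\varepsilon_j\ge z^*$. By (A-2) and (A-9), the sum tested in the algorithm is therefore at most $V_j$.

**Step 3 (Stages with $j<c$).** Let $I$ consist of all periods of such a stage except the last. The test has not been triggered at the end of $I$, so

$$\sum_{n\in I}\big(b_n(S_n)-\underline z\big)\le|I|\varepsilon_j+V_j.$$

Use $\underline z\le z^*$ and (A-2), and apply (A-7) to the last period. The regret of the stage is at most

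$$|I|\varepsilon_c+V_c+s\sqrt{\lambda N}+2s. \tag{A-10}$$

**Step 4 (Summation).** If $M\le Q$, then $c\le j_0$ and there is at most one stage. By (A-9), it contributes at most $2w(c,N)+24\lambda^2sQ$.

If $M>Q$, then $j_0<c$ and only the stages $j_0,\dots,c$ can occur. There are at most $c+1\le s+c$ of them. Since $\sqrt N\le Q<M$,

$$V_c+s\sqrt{\lambda N}+2s=O\big((s+c)\lambda^2M\big).$$

By (A-9) and (A-10), the stages contribute at most $O((s+c)^2\lambda^2M)+N\varepsilon_c$. Here $N\varepsilon_c=15\sqrt{s(s+c)\lambda}\,N/\sqrt Q$, which proves the main bound.

For the last assertion, $N\le Q^2$ and $Q<M$ imply $N/\sqrt Q\le M^{3/2}$. ∎

**Proof of Theorem 5.2.** Take $\mathcal N(s-1,c-1)$, which has $m$ paths. Add a new source, an arc $f$ from it to the old source, and an arc $e$ from it to the sink. Both new arcs have range $[0,1]$. Put $\delta=1/(8\sqrt m)$. Choose $\eta$ so that the parameter $\rho$ of $\mathcal N(s-1,c-1)$ satisfies

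$$\rho\le\min\{\delta/2,\ 1/(24sN)\}.$$

**Step 1 (A small certificate).** Under $F_0$, the arcs $e$ and $f$ are uniform on $[0,1]$, the $m$ terminal arcs are expensive, and all other arcs have excess law $P_\eta$. Then $\{e\}$ is optimal and $\{e,f\}$ is sufficient, so $c(F_0)\le1$. Every path through $f$ has gap at least $3/4$.

Suppose that $R^\pi(F_0,N)\le m/8$. The expected number of uses of $f$ is then at most $m/6$. Hence there is a path $y$ of $\mathcal N(s-1,c-1)$ such that the event $E$ that $y$ is never used has $F_0$-probability at least $5/6$.

**Step 2 (Perturbing $f$).** Obtain $F_0'$ by giving $f$ density $1+4\delta$ on $[0,1/2]$ and $1-4\delta$ on $(1/2,1]$. Its mean becomes $1/2-\delta$. The Kullback–Leibler divergence of the uniform law with respect to this law is

$$-\tfrac12\ln(1-16\delta^2)\le16\delta^2.$$

By the chain rule, the divergence of the history under $F_0$ with respect to that under $F_0'$ is at most $(m/6)\,16\delta^2=1/24$. Pinsker's inequality gives

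$$\mathbb P_{F_0'}(E)\ge5/6-\sqrt{1/48}\ge2/3.$$

**Step 3 (Making $y$ optimal).** Let $F$ agree with $F_0'$ on $e$ and $f$. On the other arcs, define it as $F_y$ was defined in the proof of Theorem 4.5(a). The coupling in Lemma A.4 gives

$$\mathbb P_F(E)\ge2/3-4\rho sN\ge1/2.$$

Under $F$, the path $\{f\}\cup y$ costs at most $1/2-\delta+\rho\le1/2-\delta/2$. By (3), it is optimal and $\{e,f\}\cup y\cup D_y$ is sufficient. Thus $c(F)\le c$. Every other path has gap at least $\delta/2$, so

$$R^\pi(F,N)\ge N\delta/4=N/(32\sqrt m).\qquad∎$$

**Proof of Theorem 5.3.**

**Step 1 (Sufficiency).** For known $c$, use Theorem 4.2. For unknown $c$, use Theorem 5.1 with $Q=\lceil N^\alpha\rceil$. If $M>Q$, then $N/\sqrt Q\le Q^{1/\alpha-1/2}\le M^{1/\alpha-1/2}$, and (4) follows.

**Step 2 (Conditions needed in both cases).** Two parallel arcs force $\alpha\ge1/2$, as in the proof of Corollary 4.6. Next take $s=c\to\infty$ and $N=M$, so that $2^s\le M\le4^s$. Theorem 4.5(a) and (4) give

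$$M/16\le\operatorname{poly}(s)\,(M^\alpha+M^\beta).$$

Since $\alpha<1$, this forces $\beta\ge1$.

**Step 3 (The additional condition for unknown $c$).** Only $\alpha<2/3$ needs attention. Fix $\alpha'\in(\alpha,2/3)$ and let $s=c\to\infty$. Set $m=M(s-1,s-1)$ and $N=\lceil m^{1/\alpha'}\rceil$. Then $m\ge2^{s-1}$, $M\le4m$ and $\ln N=O(s)$.

On distributions with $c(F)\le1$, (4) bounds the regret by $\operatorname{poly}(s)\,m^{\alpha/\alpha'}$. This is below $m/8$ for large $s$. The second alternative of Theorem 5.2 must therefore hold, and

$$m^{1/\alpha'-1/2}\le\operatorname{poly}(s)\big(m^{\alpha/\alpha'}+m^\beta\big).$$

Since $1/\alpha'-1/2>1>\alpha/\alpha'$, we obtain $\beta\ge1/\alpha'-1/2$. Let $\alpha'$ decrease to $\alpha$. ∎

### A.4 Appendix for Section 6

**Proof of Proposition 6.1.**

**Step 1 (Upper bound).** Discard from $\mathcal S_c$ all solutions with $l(S)>l(S(\emptyset))+s$, since none of them is optimal. The total costs of the remaining solutions lie in a known interval of length $2s$. Treat these solutions as at most $M$ arms. The MOSS policy has regret $O(\sqrt{KN})$ for $K$ arms with costs in $[0,1]$ (Audibert and Bubeck 2009), and rescaling gives $O(s\sqrt{MN})$.

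**Step 2 (Construction).** Place an arc $f$ with range $[0,1]$ in series before $\mathcal N(s-1,c)$. The network has $m=sM/(s+c)\ge2$ paths. Put

$$\sigma^2=\frac1{8\ln(32N)},\qquad\delta=\frac\sigma2\sqrt{\frac mN}.$$

Give $f$ the normal law with mean $1/2$ and variance $\sigma^2$, conditioned on $[0,1]$. The conditioning changes this law by at most $1/(16N)$ in total variation.

For a path $y$, let the excesses under $F_y$ be uniform on:

- $[\delta,\delta+\eta]$, for terminal arcs other than that of $y$;
- $[0,2\rho]$, for non-terminal arcs of $D_y$;
- $[0,2\eta]$, for all remaining arcs of $\mathcal N(s-1,c)$.

Take $\eta$ small enough that $\rho\le\delta/2$. By (3), $y$ is optimal and $c(F_y)\le c$. All other paths have gap at least $\delta/2$.

Let $\Gamma_y$ be the Gaussian bandit with variance $\sigma^2$ in which arm $y$ has mean $1/2$ and every other arm has mean $1/2+\delta$. Normal laws are continuous in total variation under translation. For $\eta$ small enough, depending only on $s$, $c$ and $N$, the total cost of each path is therefore within $1/(8N)$ of the corresponding arm in total variation. The histories under $F_y$ and $\Gamma_y$ are then within $1/8$.

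**Step 3 (Lower bound).** Run the policy on the Gaussian bandit in which all means equal $1/2+\delta$. Some arm $y$ is played at most $N/m$ times in expectation. The divergence of this history with respect to the history under $\Gamma_y$ is at most

$$\frac Nm\cdot\frac{\delta^2}{2\sigma^2}=\frac18.$$

By Pinsker's inequality, the two histories are within $1/4$ in total variation. Under $F_y$, the expected fraction of periods spent on $y$ is thus at most $1/m+1/4+1/8\le7/8$. The regret is at least $N\delta/16=\sigma\sqrt{mN}/32$. ∎
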